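# What Is Lost by Keeping Only the Index? Exact Minimax Risks for Quantile Regression on a Random Index of Gaussian Curves with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional quantile given a single functional index is usually estimated from the projections of the curves alone. We determine the cost of this reduction when the curves have a known Gaussian law and the direction is drawn from a Gaussian law with the same eigenfunctions. The products of the two sequences of eigenvalues are assumed to decay like $j^{-2b}$, $b>1/2$. The response has a conditional density on $[0,1]$ that is bounded above and below and otherwise depends arbitrarily on the curve. It is observed with a probability that is a known, continuous function of the index, bounded away from zero. For squared error averaged over directions, the minimax risk has order $(\log n)^b/n$, both with the whole curves and with their projections. We find both exact constants, and they differ. The efficiency of the best estimator based on the projections is less than $\sqrt{2/e}$ for every $b$, and this bound is sharp. It equals $4\sqrt2/\pi^2$ for Brownian curves and a white noise direction. Asymptotically normal estimators approaching each bound are constructed, together with confidence intervals.

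**Keywords:** conditional quantile, exact minimax constant, functional data analysis, missing at random, random projection, single functional index, von Neumann entropy

## 1. Introduction

Kernel methods for a curve-valued predictor $X$ suffer from the scarcity of sample curves near a given one. A common remedy is to replace $X$ by a single index $T=\langle X,\theta\rangle$ (Ferraty, Peuch, and Vieu, 2003). This approach has been adapted to responses missing at random (MAR) by Ling et al. (2022) for the regression function, and by Kadiri, Mekki, and Rabhi (2023) and Allal, Kadiri, and Rabhi (2024) for the conditional quantile. The last two papers study convergence rates and limit laws under Hölder conditions.

In Allal et al. (2024), the quantile of $Y$ given $T$ is defined for any direction $\theta$, whether or not $Y$ depends on $X$ through $T$ alone. The target and the missingness mechanism involve the curve only through $T$, and the estimator discards the rest of each curve. We ask whether this loses anything.

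For one fixed direction, and a model that constrains only the law of $Y$ given $T$, nothing is lost (Remark 3.1). We study a direction that is unrelated to the response because it is drawn at random, as in the projection methods of Cuesta-Albertos et al. (2019). Under the Gaussian assumptions of Section 2, with the law of the curves and the missingness mechanism known, we prove the following.

1. With the whole curves, the minimax risk is asymptotic to an explicit constant times $(\log n)^b/n$. The optimal bandwidth is the one at which the entropy of the spectrum of a Gaussian kernel operator equals $\log n$.
2. With the projections alone, the minimax risk over all estimators, linear or not, has the same order and a larger explicit constant.
3. The ratio of the constants is always below $\sqrt{2/e}\approx0.858$. If generalised directions such as white noise are allowed, it can be arbitrarily small.

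The whole curves help because they allow the bias of an oversmoothed kernel estimator to be removed at a negligible cost in variance. This differs from the use of auxiliary covariates to reduce variance (Robins, Rotnitzky, and Zhao, 1994).

Several ingredients come from earlier work. Hall and Yao (2005) estimated conditional distributions given a projection without assuming an index model. The smoothness of typical projections, and its Fourier proof, are classical (Kaufman, 1968; Berman, 1969; Peres and Schlag, 2000). Sharp constants attained by band-limiting are known for analytic functions of one variable (Golubev, Levit, and Tsybakov, 1996). The concentration of a spectrum on a subspace whose size is set by its entropy is the idea of Schumacher (1995), and Bach (2023) studies this entropy for kernel operators. We know of no earlier determination of either minimax risk, or of a gap between them.

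Section 2 describes the model and the estimators. Section 3 establishes the two minimax risks and compares them. Section 4 treats asymptotic normality and confidence intervals.

## 2. Model and estimators

### 2.1. The functional framework

Let $X$ take values in a separable Hilbert space $\mathcal H$ and have law $\mu$. Fix $x\in\mathcal H$ and $\gamma\in(0,1)$. For a direction $\theta$, put $T=\langle X,\theta\rangle$ and $t=\langle x,\theta\rangle$, and define
$$F(\theta,y,x)=\mathbb P(Y\le y\mid T=t),\qquad \vartheta=\vartheta_\theta(\gamma,x)=\inf\{y:F(\theta,y,x)\ge\gamma\}.$$
We use the version of the conditional law that is continuous in the value of the index. Section 3.2 shows that it exists for almost every $\theta$.

Given $\theta$, the triples $(X_i,Y_i,\delta_i)$, $i\le n$, are independent copies of $(X,Y,\delta)$, where $\delta$ indicates that $Y$ is observed. We compare two experiments:

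- in the *curve experiment*, one observes $(X_i,\delta_i,\delta_iY_i)_{i\le n}$;
- in the *index experiment*, one observes $(T_i,\delta_i,\delta_iY_i)_{i\le n}$.

In both, $\theta$ is known, and the only unknown is the conditional density $f(y\mid X)$. Let $\nu$ be the law of the direction. The minimax risks $R_n^{\rm cur}$ and $R_n^{\rm ind}$ are the values, in the two experiments, of
$$\inf_{\hat\vartheta}\ \sup_{f\in\mathcal F}\ \int_\Theta\mathbb E_{f,\theta}\big(\hat\vartheta-\vartheta_\theta(\gamma,x)\big)^2\,\nu(d\theta).\tag{2.1}$$
The sets $\Theta$ and $\mathcal F$ are specified below. The supremum is outside the integral, so $f$ may not depend on $\theta$.

### 2.2. The estimators

Let $q_\theta$ be the density of $T$, and let $p_\theta(T)$ be the probability of observing $Y$. Write $q=q_\theta(t)$ and $p=p_\theta(t)$. The sinc kernel with bandwidth $1/A$ is
$$k_A(s)=\frac{\sin As}{\pi s}=\frac1{2\pi}\int_{-A}^Ae^{i\xi s}\,d\xi .$$
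The function $(\pi/A)k_A^2$ is a Fejér kernel, hence an approximate identity as $A\to\infty$.

Given a cut-off $A_\theta$ and a real function $\rho_\theta\in L^2(\mu)$, set
$$\hat F(y)=\gamma+\frac1{nq}\sum_{i=1}^n\frac{\delta_i}{p_\theta(T_i)}\big\{k_{A_\theta}(T_i-t)+\rho_\theta(X_i)\big\}\big(\mathbf 1_{\{Y_i\le y\}}-\gamma\big).\tag{2.2}$$
Since $\hat F$ need not be monotone, we invert it by rearrangement (Chernozhukov, Fernández-Val, and Galichon, 2010):
$$\hat\vartheta(\gamma')=\int_0^1\mathbf 1_{\{\hat F(y)<\gamma'\}}\,dy,\qquad \hat\vartheta=\hat\vartheta(\gamma).$$
If $\rho_\theta=0$, this is a weighted kernel estimator that uses only the index data.

### 2.3. Assumptions on the functional variable and the direction

Let $(\varphi_j)$ be an orthonormal basis of $\mathcal H$, and let $Z_j,\zeta_j$ be independent standard normal variables.

**(H1)** $X=\sum_j\mu_j^{1/2}Z_j\varphi_j$, where $\mu_j>0$ and $\sum_j\mu_j<\infty$.

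**(H2)** Under $\nu$, the coordinates of $\theta$ are $\nu_j^{1/2}\zeta_j$, where $(\nu_j)$ is positive and bounded. For some $\ell>0$ and $b>1/2$,
$$\lambda_j:=\mu_j\nu_j\sim\ell^2j^{-2b}.$$

If $\sum\nu_j<\infty$, then $\theta\in\mathcal H$, and necessarily $b>1$. Otherwise $\theta$ is a generalised direction; white noise corresponds to $\nu_j=1$. In either case the series for $t$ and for $T=\sum_j\lambda_j^{1/2}\zeta_jZ_j$ converge almost surely. Given $\theta$, the index is $\mathcal N(0,\sigma^2)$ with $\sigma^2=\sum_j\lambda_j\zeta_j^2$.

**(H3)** $\Theta$ is a measurable set with $\nu(\Theta)>0$ on which $\sigma$, $1/\sigma$ and $|t|$ are bounded.

Such sets can have probability arbitrarily close to one. On $\Theta$, the quantities $1/q$, $\|q_\theta\|_\infty$ and $\|q_\theta'\|_\infty$ are bounded.

### 2.4. The nonparametric model

**(H4)** $\mathcal F$ consists of all jointly measurable conditional densities on $[0,1]$ with $f_-\le f(y\mid X)\le f_+$, where $0<f_-<1<f_+<\infty$.

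**(H5)** Given $\theta$, $\mathbb P(\delta=1\mid X,Y)=p_\theta(T)$. The function $p_\theta(s)$ is known, jointly measurable, continuous in $s$, and bounded below by a positive constant.

No continuity of $f$ in the curve is required. Assumption (H5) implies the MAR condition of Allal et al. (2024).

## 3. Asymptotic study

Throughout, $C$ is a constant that does not depend on $n$, $f\in\mathcal F$ or $\theta\in\Theta$. The expectation $\mathbb E$ is taken with $\theta$ fixed. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for the operator norm, and $\|W\|_\Theta^2=\int_\Theta\mathbb E|W|^2d\nu$.

### 3.1. The exact minimax risks

Define
$$S_b=2^{1/b}\int_0^\infty s\,(\sinh s)^{1/b-2}\,ds,\qquad W_b=2^{1/(2b)}\frac{2b^2}{2b-1},\qquad \kappa=\frac{\gamma(1-\gamma)}{\pi f_-^2}\int_\Theta\frac{d\nu}{pq}.$$

**Theorem 3.1.** *Under (H1)–(H5), as $n\to\infty$,*
$$R_n^{\rm cur}\sim\frac{\kappa}{\ell\,(S_b)^b}\,\frac{(\log n)^b}{n},\qquad R_n^{\rm ind}\sim\frac{\kappa}{\ell\,(W_b)^b}\,\frac{(\log n)^b}{n}.$$

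To describe the estimators behind the theorem, identify a curve with its scores $z=(z_j)$. Let $K_\xi$ be the integral operator on $L^2(\mu)$ with kernel
$$K_\xi(z,z')=\exp\Big\{-\frac{\xi^2}2\sum_j\lambda_j(z_j-z_j')^2\Big\}.$$
Fix $\eta\in(0,1/3)$. Put $A_n(L)=\ell^{-1}(L\log n)^b$ and $B=A_n(L_0)$, where the constant $L_0>2/\min(S_b,W_b)$ is large enough for (3.3) below.

**The curve estimator.** Take $A_\theta=A=A_n((1+3\eta)/S_b)$. Let $P_\xi$ be the spectral projection of $K_\xi$ onto its eigenvalues greater than $n^{-1-\eta}$, and put
$$\rho_\theta=\frac1{2\pi}\int_{|\xi|>A}e^{-i\xi t}\,P_\xi u_\xi\,d\xi,\qquad u_\xi=e^{i\xi T}\in L^2(\mu).$$
This function is real. The range of integration is effectively bounded, since $P_\xi=0$ for large $|\xi|$ by Lemma 3.1.

**The index estimator.** Take $\rho_\theta=0$ and $A=A_n((1+3\eta)/W_b)$. With $d_j=\min(2A^2\lambda_j,1-\eta)$, let
$$\Theta_n=\Big\{\theta:\sum_jd_j(\zeta_j^2-1)\ge-(\log n)^{2/3}\Big\}.$$
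Put $A_\theta=A$ on $\Theta_n$ and $A_\theta=B$ elsewhere.

**Proof of Theorem 3.1.** Lemmas 3.2 and 3.3 show that each estimator has maximal risk at most $(1+o(1))\kappa A/n$, with its own $A$. Lemmas 3.4–3.6 give the corresponding lower bounds with $1-3\eta$ in place of $1+3\eta$. Let $\eta\downarrow0$. ∎

### 3.2. The spectrum of the kernel operator

For $r>0$, put
$$\omega(r)=\frac{\sqrt{1+4r}-1}{\sqrt{1+4r}+1}.$$
Let $g_\alpha(r)$ be the Rényi entropy of order $\alpha$ of the geometric law $((1-\omega)\omega^k)_{k\ge0}$. Thus
$$g_\alpha(r)=\frac1{1-\alpha}\log\frac{(1-\omega)^\alpha}{1-\omega^\alpha}\quad(\alpha\ne1),$$
and $g_1$ is the Shannon entropy. Define also
$$g_*(r)=\tfrac12\log_+(2r)+\min(r,\tfrac12).$$
For $\alpha>1/(2b)$ or $\alpha=*$, set
$$H_\alpha(\xi)=\sum_jg_\alpha(\xi^2\lambda_j),\qquad c_\alpha=\int_0^\infty g_\alpha(u^{-2b})\,du.$$

**Lemma 3.1.**

*(i) $H_\alpha$ is locally bounded, and $H_\alpha(\xi)\sim c_\alpha(\ell\xi)^{1/b}$ as $\xi\to\infty$. In particular, $H_\alpha(A_n(L))\sim c_\alpha L\log n$. Moreover, $c_*=W_b$ and $c_\alpha\to c_1=S_b$ as $\alpha\to1$.*

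*(ii) For $\alpha>1/(2b)$, $\operatorname{tr}K_\xi^\alpha=e^{(1-\alpha)H_\alpha(\xi)}$. Consequently, $\|K_\xi\|\le C\exp(-|\xi|^{1/b}/C)$.*

**Proof.** (i) Fix $\alpha_0\in(1/(2b),1)$. Rényi entropy decreases with its order, so for $\alpha\ge\alpha_0$,
$$0\le g_\alpha\le-\frac{\log(1-\omega^{\alpha_0})}{1-\alpha_0}.$$
This majorant increases with $r$. It is $O(r^{\alpha_0})$ at zero and $O(\log r)$ at infinity. The function $g_*$ has the same three properties.

Write $\xi^{-1/b}H_\alpha(\xi)$ as the integral over $u>0$ of $g_\alpha(\xi^2\lambda_{\lceil u\xi^{1/b}\rceil})$. The argument tends to $\ell^2u^{-2b}$ and is at most $Cu^{-2b}$. Dominated convergence gives the asymptotic formula and the continuity in $\alpha$. The same majorant gives local boundedness.

Direct integration yields
$$c_*=2^{1/(2b)}\Big(b+\frac12+\frac1{2(2b-1)}\Big)=W_b.$$
For $c_1$, substitute $u=(2\sinh s)^{1/b}$. Then $\omega=e^{-2s}$ and $g_1=\int_s^\infty v(\sinh v)^{-2}dv$, so Fubini's theorem gives $c_1=S_b$.

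(ii) On $L^2(\mathcal N(0,1))$, the kernel $e^{-r(z-z')^2/2}$ has eigenvalues $(1-\omega(r))\omega(r)^k$, $k\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1). The kernels obtained from $K_\xi$ by keeping finitely many coordinates converge to it in Hilbert–Schmidt norm, and the numbers $\omega_j=\omega(\xi^2\lambda_j)$ are summable. Hence the nonzero eigenvalues of $K_\xi$ are $\prod_j(1-\omega_j)\omega_j^{k_j}$, where $(k_j)$ ranges over finitely supported sequences of nonnegative integers. This proves the trace formula. The norm bound follows by taking $\alpha=2$. ∎

The kernel $K_\xi(z,z')$ is the $\nu$-average of $u_\xi(z)\overline{u_\xi(z')}$. Therefore, for a real $m\in L^2(\mu)$ and a spectral projection $P$ of $K_\xi$, neither depending on $\theta$,
$$\int|\mathbb E[mu_\xi]|^2d\nu=\langle m,K_\xi m\rangle,\qquad\int\|Pu_\xi\|^2d\nu=\operatorname{tr}(PK_\xi).\tag{3.1}$$
By Minkowski's inequality and Lemma 3.1, the quantity $D_\theta(m)=\int(1+|\xi|)\,|\mathbb E[mu_\xi]|\,d\xi$ has $L^2(\nu)$ norm at most $C\|m\|$. For almost every $\theta$, Fourier inversion thus gives a Lipschitz version
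$$M_\theta m(s):=\frac1{2\pi}\int e^{-i\xi s}\,\mathbb E[mu_\xi]\,d\xi=q_\theta(s)\,\mathbb E[m\mid T=s].\tag{3.2}$$
If $L_0$ is large enough, then
$$\big\|M_\theta m(t)-\mathbb E[m\,k_B(T-t)]\big\|_\Theta\le\|m\|\int_{|\xi|>B}\|K_\xi\|^{1/2}d\xi\le\frac{C\|m\|}n.\tag{3.3}$$

Now put
$$m_y=\int_0^yf(v\mid\cdot)\,dv-\gamma,\qquad D_\theta=D_\theta(1)+\int_0^1D_\theta(f(v\mid\cdot))\,dv.$$
Then $\sup_yD_\theta(m_y)\le D_\theta$ and $\|D_\theta\|_\Theta\le C$. The formula $F(\theta,y,x)=\gamma+M_\theta m_y(t)/q$ defines the continuous version for all $y$ at once. We abbreviate it to $F(y)$. Its difference quotients on $[0,1]$ lie in $[f_-,f_+]$.

### 3.3. Upper bounds

The bias of (2.2) is governed by the linear functional
$$\beta_\theta(m)=\mathbb E\big[m\{k_{A_\theta}(T-t)+\rho_\theta\}\big]-M_\theta m(t).$$

**Lemma 3.2.** *Let $A=A_n(L)$ with $0<L\le L_0$. Suppose that*

- *$A_\theta\in\{A,B\}$ and $\nu(A_\theta\ne A)\to0$;*
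- *$\|\rho_\theta\|_\Theta\le C$;*
- *$\|\beta_\theta(m)\|_\Theta\le Cn^{-1/2}\|m\|_\infty$ for every bounded real $m$.*

*Then $\sup_{f\in\mathcal F}\|\hat\vartheta-\vartheta\|_\Theta^2\le(1+o(1))\kappa A/n$.*

**Proof.** Write $\hat F=F+N+R$, where $N$ is the centred version of the part of (2.2) that contains $k_{A_\theta}$. The remainder $R(y)$ is $\beta_\theta(m_y)/q$ plus the centred part that contains $\rho_\theta$. Put
$$u=(A/n)^{1/4},\quad\bar N=\sup_y|N(y)|,\quad\bar R=\sup_y|R(y)|,\quad\Delta=\sup_{|y-\vartheta|\le u}|N(y)-N(\vartheta)|.$$

For i.i.d. pairs $(W_i,Y_i)$ and $r\in\{2,4\}$,
$$\mathbb E\sup_y\Big|\sum_i\big(W_i\mathbf 1_{\{Y_i\le y\}}-\mathbb E[W_i\mathbf 1_{\{Y_i\le y\}}]\big)\Big|^r\le C\,\mathbb E\Big(\sum_iW_i^2\Big)^{r/2}.$$
To see this, symmetrise, order the $Y_i$, and apply the inequalities of Doob and Khintchine. We also have $|k_{A_\theta}|\le CA$, $\mathbb Ek_{A_\theta}^2(T-t)\le CA$, $\mathbb P(|Y-\vartheta|\le u\mid X)\le2f_+u$, and
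$$\sup_y|\beta_\theta(m_y)|\le|\beta_\theta(1)|+\int_0^1|\beta_\theta(f(v\mid\cdot))|\,dv.$$
Together these give
$$\|\bar R\|_\Theta^2\le C/n,\qquad\mathbb E\Delta^2\le CuA/n,\qquad\mathbb E\bar N^4\le C(A/n)^2.\tag{3.4}$$

Next, conditioning on $T$ gives
$$nq^2\,\mathbb EN(\vartheta)^2=\int k_{A_\theta}^2(s-t)\,\frac{\gamma(1-\gamma)q_\theta(s)+(1-2\gamma)M_\theta m_\vartheta(s)}{p_\theta(s)}\,ds-\big(\mathbb E[m_\vartheta k_{A_\theta}(T-t)]\big)^2.$$
The last square is at most $D_\theta^2$. Since $M_\theta m_\vartheta(t)=0$, we have $|M_\theta m_\vartheta(s)|\le\min(C,D_\theta|s-t|)$. By Jensen's inequality and $\|D_\theta\|_\Theta\le C$, the term containing $M_\theta m_\vartheta$ is therefore $o(A)$ in $L^1(\Theta,\nu)$, uniformly in $f$. The Fejér property and dominated convergence handle the remaining term. Thus, uniformly in $f$,
$$\int_\Theta\big|\mathbb EN(\vartheta)^2-v_n^2\big|\,d\nu=o(A/n),\qquad v_n^2:=\frac{\gamma(1-\gamma)A}{\pi npq}.\tag{3.5}$$

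Finally, $|\hat\vartheta-\vartheta|$ is at most the supremum of $|y-\vartheta|$ over the points where $\mathbf 1_{\{\hat F(y)<\gamma\}}\ne\mathbf 1_{\{y<\vartheta\}}$. At such a point, $f_-|y-\vartheta|\le|N(y)|+\bar R$. If $|y-\vartheta|\le u$, the right side is at most $|N(\vartheta)|+\Delta+\bar R$. Otherwise, either it is at most $2\bar R$, or it is at most $2\bar N$ and $2\bar N>f_-u$. Hence
$$f_-|\hat\vartheta-\vartheta|\le|N(\vartheta)|+\Delta+2\bar R+\frac{4\bar N^2}{f_-u}.$$
By (3.4), the last three terms have $\|\cdot\|_\Theta$ norm $o(\sqrt{A/n})$. The lemma follows from (3.5). ∎

**Lemma 3.3.** *Both estimators of Section 3.1 satisfy the conditions of Lemma 3.2.*

**Proof.** *The curve estimator.* By Lemma 3.1, we can choose $\alpha>1$ such that, for large $n$ and all $\xi\ge A$,
$$H_\alpha(\xi)\ge(1+2\eta)(\xi/A)^{1/b}\log n.$$
For these $\xi$,
$$\operatorname{tr}(P_\xi K_\xi)\le n^{(1+\eta)(\alpha-1)}\operatorname{tr}K_\xi^\alpha\le n^{-(\alpha-1)\eta(\xi/A)^{1/b}}.$$
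By (3.1), $\|\rho_\theta\|_\Theta\le\int_A^\infty\{\operatorname{tr}(P_\xi K_\xi)\}^{1/2}d\xi\to0$.

By (3.2),
$$\beta_\theta(m)=-\frac1{2\pi}\int_{|\xi|>A}e^{-i\xi t}\,\mathbb E\big[u_\xi\,(I-P_\xi)m\big]\,d\xi.$$
Using (3.1) again, we obtain
$$\|\beta_\theta(m)\|_\Theta\le\|m\|\int\min\big(n^{-1-\eta},\|K_\xi\|\big)^{1/2}d\xi\le\frac{\|m\|}{\sqrt n}\int\|K_\xi\|^{\eta/(2+2\eta)}d\xi.$$
The last integral is finite.

*The index estimator.* Put $r_j=A^2\lambda_j$. Since $\sum d_j^2\le\sum d_j\le2H_*(A)=O(\log n)$, Chebyshev's inequality gives $\nu(\Theta_n)\to1$. Outside $\Theta_n$, the bias is controlled by (3.3).

Let $\nu'$ be the law under which the $\zeta_j$ are independent $\mathcal N(0,(1-d_j)^{-1})$. It is equivalent to $\nu$, and on $\Theta_n$,
$$\frac{d\nu}{d\nu'}=\prod_j\frac{e^{-d_j\zeta_j^2/2}}{\sqrt{1-d_j}}\le n^{o(1)}\prod_j\frac{e^{-d_j/2}}{\sqrt{1-d_j}}.$$
Under $\nu'$, the first identity in (3.1) holds with $\lambda_j/(1-d_j)$ in place of $\lambda_j$. The resulting kernel is pointwise positive, and its double integral is $\prod_j\{1+2\xi^2\lambda_j/(1-d_j)\}^{-1/2}$. Hence, for $\|m\|_\infty\le1$,
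$$\int_{\Theta_n}|\mathbb E[mu_\xi]|^2d\nu\le n^{o(1)}\prod_j\frac{e^{-d_j/2}}{\sqrt{1-d_j+2\xi^2\lambda_j}}.$$

We have $1-d_j+2r_j\ge\max(1,2r_j)$ and $d_j\ge(1-\eta)\min(2r_j,1)$. At $\xi=A$, the product is therefore at most $e^{-(1-\eta)H_*(A)}$. This is at most $n^{-1-\eta}$ for large $n$, because $(1-\eta)(1+3\eta)>1+\eta$.

For $|\xi|>A$, every factor decreases. Each of the first four is multiplied by at most $\sqrt2A/|\xi|$ once $2r_j\ge1$ for $j\le4$. Minkowski's inequality now gives
$$\|\mathbf 1_{\Theta_n}\beta_\theta(m)\|_\Theta\le n^{-(1+\eta)/2+o(1)}\int_A^\infty(A/\xi)^2d\xi=o(n^{-1/2}).\qquad∎$$

### 3.4. Lower bounds

Call $V$ a *unit field* if it is a jointly measurable centred Gaussian field on $\mathcal H$, has variance one at every point, and has a law that does not depend on $\theta$. The law may depend on $n$. Its Cameron–Martin norm, that is, its reproducing kernel norm, is denoted by $\|\cdot\|_V$. It satisfies $\|h\|_\infty\le\|h\|_V$.

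For a function $h$ of the curve, write $\tilde h=h$ in the curve experiment and $\tilde h=\mathbb E[h\mid T]$ in the index experiment. This is the only difference between the two experiments in the next lemma.

**Lemma 3.4.** *Let $A=A_n(L)$ with $0<L\le L_0$. Suppose that there are unit fields $V$ and functions $h=h_{n,\theta}$ such that, in $\nu$-measure on $\Theta$,*
$$\frac{(\log n)^2}n\|h\|_V^2\to0,\qquad\frac1A\|\tilde h-k_A(T-t)\|^2\to0.\tag{3.6}$$
*Then the minimax risk of the experiment is at least $(1-o(1))\kappa A/n$.*

**Proof.** *A submodel.* Fix $J>1/\{\gamma(1-\gamma)\}$. For small $\varepsilon>0$, there is a density $f_0$ on $[0,1]$, with $\gamma$-quantile $y_0$, that equals $f_-$ on $[y_0-\varepsilon,y_0+\varepsilon]$ and equals a constant in $(f_-,f_+)$ elsewhere. Let $\chi$ equal $1/(\gamma-f_-\varepsilon)$ to the left of this interval, zero on it, and $-1/(1-\gamma-f_-\varepsilon)$ to its right.

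Choose $\varepsilon$, and then $\varepsilon'\in(0,f_-\varepsilon)$, so small that the following holds for $|a|\le\varepsilon'$: the densities $f_0(1+a\chi)$ lie between $f_-$ and $f_+$, and their Fisher information in $a$ is at most $J$.

For a function $m$ with $|m|\le\varepsilon'$, the conditional density $f_0(y)\{1+m(X)\chi(y)\}$ belongs to $\mathcal F$. The density of $Y$ given $T$ has the same form, with $\mathbb E[m\mid T]$ in place of $m$. Therefore
$$f_-(y_0-\vartheta)=M_\theta m(t)/q.$$

*The prior.* Take a smooth $\psi$ with $|\psi|\le\varepsilon'$, $0\le\psi'\le1$, and $\psi(v)=v$ for $|v|\le\varepsilon'/2$. Put $U=V/\log n$ and $m=\psi(U)$. At each curve, the prior probability that $|U|>\varepsilon'/2$ and the prior mean of $(m-U)^2$ decay faster than every power of $n$.

Define $\Lambda(m)=\mathbb E[m\,k_B(T-t)]/q$. This functional has norm $O(\sqrt A)$ on $L^2(\mu)$. By (3.3), replacing $M_\theta m(t)/q$ by $\Lambda(U)$ changes the root mean square error, averaged over the prior and $\Theta$, by $O(1/n)$. It therefore suffices to bound the Bayes risk $r_n(\theta)$ for estimating $\Lambda(U)$.

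*The information bound.* Fix $\theta$. Decompose $U=U'+\tau h$, where $U'$ and $\tau$ are independent, $\tau\sim\mathcal N(0,1/I_0)$, and $I_0=(\log n)^2\|h\|_V^2$. Given $U'$, the likelihood of one observation relative to $m=0$ is bounded above and below and has a bounded continuous derivative in $\tau$. Let $I(\tau)$ be its Fisher information.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes risk for $\tau$ is at least the reciprocal of $I_0$ plus $n$ times the prior mean of $I(\tau)$. Apply it given $U'$, and then use Jensen's inequality. This yields
$$r_n(\theta)\ge\frac{\Lambda(h)^2}{n\bar I+I_0},\tag{3.7}$$
where $\bar I$ is the mean of $I(\tau)$ over the whole prior.

All the following $o(\cdot)$ terms are in $\nu$-measure on $\Theta$. In the curve experiment, $I(\tau)\le J\,\mathbb E[p_\theta(T)h^2]$. In the index experiment,
$$I(\tau)\le J\,\mathbb E\big[p_\theta(T)\{\mathbb E[\psi'(U)h\mid T]\}^2\big].$$
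The prior mean of $\|(1-\psi'(U))h\|^2$ tends to zero, since $\|h\|^2=o(n)$. In both experiments, (3.6) and the Fejér property now give
$$\bar I\le J\big(\|p_\theta(T)^{1/2}\tilde h\|+o(1)\big)^2=(1+o(1))\,Jpq\,A/\pi.$$

Also, $\Lambda(h)=\Lambda(\tilde h)=\Lambda(k_A(T-t))+o(A)$. We have $\int k_Ak_B=A/\pi$, while
$$\int|k_A(s)k_B(s)|\,|q_\theta(t+s)-q|\,ds\le C\int\min(A,|s|^{-1})\min(1,|s|^{-1})\,ds=O(\log A).$$
Hence $\Lambda(h)=(1+o(1))A/\pi$. Since $I_0=o(n)$, inequality (3.7) becomes
$$r_n(\theta)\ge(1-o(1))\frac{A}{\pi nJpq}.$$
Integrate using Fatou's lemma, divide by $f_-^2$, and let $J\downarrow1/\{\gamma(1-\gamma)\}$. ∎

**Lemma 3.5.** *In the curve experiment, (3.6) can be satisfied with $A=A_n((1-3\eta)/S_b)$.*

**Proof.** Let $M=\lceil A^2\rceil$ and $\xi_k=kA/M$ for $1\le k\le M$. Take the unit field with covariance $\bar K=M^{-1}\sum_kK_{\xi_k}$. Let $\Pi_k$ be the spectral projection of $K_{\xi_k}$ onto its eigenvalues greater than $n^{-1+\eta}$, and put
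$$h=\frac A{\pi M}\sum_{k=1}^M\Pi_k\cos\{\xi_k(T-t)\}.$$
Since $\bar K\ge K_{\xi_k}/M$, every $g$ in the range of $\Pi_k$ satisfies $\|g\|_V^2\le Mn^{1-\eta}\|g\|^2$. Thus $\|h\|_V^2\le A^2Mn^{1-\eta}$, which proves the first condition.

Without the projections, $h$ would be a Riemann sum for $k_A(T-t)$, with error at most $|T-t|$. By Lemma 3.1, choose $\alpha<1$ such that $\sup_{0\le\xi\le A}H_\alpha(\xi)\le(1-2\eta)\log n$ for large $n$. Then
$$\operatorname{tr}\{(I-\Pi_k)K_{\xi_k}\}\le n^{-(1-\eta)(1-\alpha)}\operatorname{tr}K_{\xi_k}^\alpha\le n^{-\eta(1-\alpha)}.$$
The cosine is the real part of $e^{-i\xi_kt}u_{\xi_k}$. Hence (3.1) gives
$$\|h-k_A(T-t)\|_\Theta\le C+An^{-\eta(1-\alpha)/2}=O(1),$$
which proves the second condition. ∎

**Lemma 3.6.** *In the index experiment, (3.6) can be satisfied with $A=A_n((1-3\eta)/W_b)$.*

**Proof.** Put $r_j=A^2\lambda_j$ and $\varsigma_j=(r_j-\frac12)_+$. Only finitely many $\varsigma_j$ are nonzero, and $\varsigma_1>0$ for large $n$. Let $\Gamma=\bigotimes_j\mathcal N(0,\varsigma_j)$, and take the unit field with covariance $\int e^{i\langle v,z-z'\rangle}\Gamma(dv)$. If $g\in L^2(\Gamma)$ and $g(-v)=\overline{g(v)}$, then
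$$h(z)=\int e^{i\langle v,z\rangle}g(v)\,\Gamma(dv)$$
is real and satisfies $\|h\|_V\le\|g\|_{L^2(\Gamma)}$.

Write $a=(\lambda_j^{1/2}\zeta_j)_j$, so that $T=\langle a,Z\rangle$ and $|a|=\sigma$. Set
$$\xi(v)=\langle v,a\rangle/\sigma^2,\qquad G(v)=\exp\{-\tfrac12(|v|^2-\sigma^2\xi(v)^2)\}.$$
Gaussian conditioning gives $\mathbb E[e^{i\langle v,Z\rangle}\mid T]=G(v)e^{i\xi(v)T}$. Let $w$ be the Lebesgue density of the image of $G^2d\Gamma$ under $v\mapsto\xi(v)$, and choose
$$g(v)=\frac{G(v)\,e^{-i\xi(v)t}}{2\pi\,w(\xi(v))}\,\mathbf 1_{\{|\xi(v)|\le A\}}.$$
Then
$$\mathbb E[h\mid T]=k_A(T-t),\qquad\|h\|_V^2\le\frac1{4\pi^2}\int_{-A}^A\frac{d\xi}{w(\xi)}.$$
The first identity gives the second condition in (3.6). It remains to bound $w$ from below.

The measure $e^{-|v|^2}\Gamma(dv)$ is $\prod_j(1+2\varsigma_j)^{-1/2}$ times the centred Gaussian law with variances $\varsigma_j/(1+2\varsigma_j)$. Under that law, $\xi(v)$ has variance
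$$s^2=\frac{\sigma^2-Q}{2\sigma^4},\qquad Q=\sum_j\frac{a_j^2}{1+2\varsigma_j},$$
and $s^2>0$ for almost every $\theta$. Therefore
$$w(\xi)=\frac1{\sqrt{2\pi s^2}}\prod_j(1+2\varsigma_j)^{-1/2}\exp\Big\{-\frac{\xi^2Q}{1-Q/\sigma^2}\Big\}.$$
Here $s^2\le C$ and $1+2\varsigma_j=\max(1,2r_j)$. Moreover,
$$A^2Q=\sum_j\min(r_j,\tfrac12)\,\zeta_j^2$$
has mean and variance $O(\log n)$ under $\nu$. It thus differs from its mean by $o(\log n)$ in $\nu$-measure. Since $b>1/2$, we also have $Q\to0$ in $\nu$-measure. It follows that
$$\sup_{|\xi|\le A}\log\frac1{w(\xi)}\le H_*(A)+o(\log n)=(1-3\eta+o(1))\log n.$$
This proves the first condition in (3.6). ∎

### 3.5. Application: the efficiency of the index data

**Corollary 3.1.** *Under (H1)–(H5),*
$$\frac{R_n^{\rm cur}}{R_n^{\rm ind}}\longrightarrow\operatorname{eff}(b):=\Big(\frac{W_b}{S_b}\Big)^b<\sqrt{\frac2e}.$$
*Furthermore, $\operatorname{eff}(1)=4\sqrt2/\pi^2$, $\operatorname{eff}(b)\to\sqrt{2/e}$ as $b\to\infty$, and $\operatorname{eff}(b)\to0$ as $b\downarrow1/2$.*

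**Proof.** Write $r=a(a+1)$ with $a>0$. The geometric law with parameter $\omega(r)$ has mean $a$. By concavity of the logarithm,
$$g_1(r)=1+\int_a^{a+1}\log v\,dv>1+\tfrac12\log r.\tag{3.8}$$
For $r\ge1/e$, the right side equals $g_*(er/2)$. On $[0,1/e]$, the function $g_*(er/2)$ is linear and vanishes at zero. The function $g_1$ also vanishes at zero, and it is concave because $g_1'(r)=\log(1+1/a)/(2a+1)$ decreases. Thus $g_1(r)>g_*(er/2)$ for every $r>0$. Integration gives $S_b>(e/2)^{1/(2b)}W_b$, which is the stated inequality.

For $b=1$, we have $W_1=2\sqrt2$ and $S_1=2\int_0^\infty s/\sinh s\,ds=\pi^2/2$.

The identity in (3.8) shows that $g_1(r)=1+\frac12\log r+O(r^{-1/2})$ for $r\ge1$, and $g_1(r)=O(r^{1/2})$ for $r\le1$. Hence $S_b=b+1+O(1/b)$ as $b\to\infty$. It follows that $(S_b/b)^b\to e$, whereas $(W_b/b)^b\to\sqrt{2e}$.

As $b\downarrow1/2$, the bound $\sinh s\le e^s$ gives $S_b\ge(2-1/b)^{-2}$, while $W_b=O((2b-1)^{-1})$. ∎

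For example, let $X$ be Brownian motion on $[0,1]$ and let $\theta$ be white noise. Then $b=1$ and $\ell=1/\pi$, so
$$R_n^{\rm cur}\sim\frac{2\kappa}\pi\,\frac{\log n}n,\qquad R_n^{\rm ind}\sim\frac{\pi\kappa}{2\sqrt2}\,\frac{\log n}n.$$
The efficiency is about $0.573$. If $\theta$ is an independent Brownian motion, then $b=2$ and the efficiency is about $0.71$. The efficiency does not depend on $\gamma$, $x$, $\Theta$ or the missingness mechanism.

**Remark 3.1.** The order of the supremum and the integral in (2.1) is essential. Suppose that $\theta$ is fixed and the model restricts only the law of $Y$ given $T$. Every admissible law is then realised by a response that depends on $X$ only through $T$. In that submodel the index data are sufficient, so the two minimax risks coincide. The gap in Theorem 3.1 arises because one response law has to serve for all directions.

## 4. Asymptotic normality

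In this section, $\theta$ is drawn from $\nu(\cdot\mid\Theta)$, and probabilities refer jointly to $\theta$ and the sample. We use either estimator of Section 3.1, with its own $A$ and with $v_n$ as in (3.5). The limit law is stated on the probability scale, so no continuity of the conditional density is needed.

**Theorem 4.1.** *Under (H1)–(H5), for every real $z$ and every sequence of densities in $\mathcal F$,*
$$\frac{F\big(\theta,\hat\vartheta(\gamma+zv_n),x\big)-\gamma}{v_n}\xrightarrow{\mathcal D}\mathcal N(z,1).$$

**Proof.** We use the notation of Lemma 3.2. For large $n$, the interval $[\vartheta-u,\vartheta+u]$ lies in $[0,1]$. By (3.4), with probability tending to one,
$$\bar N+\bar R+\Delta+|z|v_n<f_-u.$$
On this event, $\hat F<\gamma+zv_n$ to the left of the interval, and $\hat F>\gamma+zv_n$ to its right. Inside it, $|\hat F-F-N(\vartheta)|\le\Delta+\bar R$. Hence $\hat\vartheta(\gamma+zv_n)$ lies between the two points at which $F$ equals $\gamma+zv_n-N(\vartheta)\pm(\Delta+\bar R)$. Consequently,
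$$F\big(\hat\vartheta(\gamma+zv_n)\big)-\gamma=zv_n-N(\vartheta)+o_{\mathbb P}(v_n).\tag{4.1}$$

Given $\theta$, $N(\vartheta)$ is a sum of independent centred variables bounded by $CA/n=o(v_n)$. By (3.5), its conditional variance divided by $v_n^2$ tends to one in probability. The Berry–Esseen inequality, applied given $\theta$, shows that $N(\vartheta)/v_n\xrightarrow{\mathcal D}\mathcal N(0,1)$. ∎

### 4.1. Confidence intervals

**Corollary 4.1.** *Assume (H1)–(H5). Let $\alpha\in(0,1)$, and let $z$ be the upper $\alpha/2$ quantile of $\mathcal N(0,1)$. The interval*
$$\big[\hat\vartheta(\gamma-zv_n),\ \hat\vartheta(\gamma+zv_n)\big]$$
*covers $\vartheta_\theta(\gamma,x)$ with probability tending to $1-\alpha$, averaged over the direction and uniformly over $\mathcal F$. The increment of $F(\theta,\cdot,x)$ across the interval is $2zv_n(1+o_{\mathbb P}(1))$.*

**Proof.** Apply (4.1) at $z$ and $-z$, and use the strict monotonicity of $F$. The convergence is uniform because it holds along every sequence in $\mathcal F$. ∎

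**Remark 4.1.** For a common $\eta$, the length of the interval from the curve estimator, on the probability scale, is asymptotically $\sqrt{\operatorname{eff}(b)}$ times that from the index estimator. Missingness enters the variance through $\gamma(1-\gamma)/p$. The factor $\gamma(p-\gamma)$ printed in Corollary 4.1 of Allal et al. (2024) cannot hold in general, since it is negative when $p<\gamma$.

## 5. Conclusions

Under (H1)–(H5), the parts of the curves that the index does not record carry information about a quantile defined by the index alone. Discarding them preserves the minimax rate but multiplies the risk asymptotically by $(S_b/W_b)^b>\sqrt{e/2}$. The two optimal bandwidths $1/A$ are determined to first order by $H_1(A)=\log n$ and $H_*(A)=\log n$.

The lower bounds remain valid when the law of the curves or the missingness probability is unknown. The upper bounds use both, and we have not shown that the same constants can be attained when they must be estimated.
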